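# Finite Termination of the Reflection-Projection Method Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflection-projection method of Bauschke and Kruk seeks a nonnegative solution of $Ax=b$ by alternately taking absolute values and projecting onto the linear constraints. It converges whenever a solution exists, and sometimes it arrives after finitely many steps.

We prove that, in exact arithmetic, no algorithm can tell when this happens. This holds for one fixed rational matrix $A$ and the standard starting point, even if the problem is bounded, strictly feasible, and nondegenerate. The linear rate of convergence cannot be computed either, even approximately. Both results hold for every rational relaxation parameter in $(1,2]$. For parameters in $(0,1]$, one iteration settles termination.

In the positive direction, we give an angle condition that guarantees termination for any obtuse cone. For random linear and semidefinite constraints and suitable warm starts, it yields a sharp threshold: with high probability, the method terminates if the ratio of equations to unknowns stays below one half, and never terminates from an infeasible start if it stays above one half.

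**Key Words.** Convex feasibility problems, finite termination, obtuse cones, phase transitions, reflection-projection method, undecidability.

## 1. Introduction

Our setting is a Euclidean space $\mathbb X$ containing an affine subspace $L=\{x:Ax=b\}$ and a closed convex cone $K$, with $C:=K\cap L\neq\emptyset$. The cone is assumed to be obtuse, i.e., to contain its positive polar $K^\oplus$. The two main examples are the nonnegative orthant $\mathbb R^n_+$ and the positive semidefinite cone $\mathbb S^n_+$. For $\alpha\in(0,2]$ and $x_0\in L$, consider the iteration

$$x_{k+1}:=P_L\big((1-\alpha)x_k+\alpha P_Kx_k\big),\tag{1}$$

where $P_L$ and $P_K$ are the projectors. The choice $\alpha=1$ gives alternating projections. The choice $\alpha=2$ gives the reflection-projection method of Bauschke and Kruk (Ref. 1), which for the orthant reads

$$x_{k+1}=P_L|x_k|.$$

Their implementation begins at $x_0=P_L\mathbf 1$, where $\mathbf 1$ is the vector of ones. We call this the *standard start*. We say that (1) *terminates* if $x_k\in C$ for some $k$.

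Termination is the classical reason for reflecting. Motzkin and Schoenberg (Ref. 2) proved it for reflections in the halfspaces of a full-dimensional polyhedron, and obtuse cones come from Goffin's study of their method (Ref. 3). Building on Spingarn (Ref. 4), Bauschke, Dao, Noll, and Phan (Ref. 5) showed that the Douglas–Rachford method terminates on every strictly feasible problem $Ax=b$, $x\ge0$. For the reflection-projection method, convergence was proved in Ref. 1, and linear convergence under regularity assumptions by Dao and Phan (Ref. 6). Fält and Giselsson (Ref. 7) obtained local rates for overrelaxed projections once the iterates settle on smooth faces. They also gave an example, without a strictly feasible point, in which the iterates do not settle.

Two questions remain. On which problems does the reflection lead to an exact solution? If it does not, how fast is the convergence? Our main result, Theorem 5.1, shows that neither question has an algorithmic answer. For each rational $\alpha\in(1,2]$, there is a fixed matrix $A$ for which (1), with the orthant and the standard start, runs a universal computer whose input is coded in $b$. The iteration terminates exactly when the computer halts. All the problems involved are bounded, strictly feasible, and nondegenerate. Thus a convergent method for a polynomially solvable problem has a running time, when finite, that no computable function bounds.

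General piecewise affine maps are known to simulate Turing machines (Refs. 8, 9). Predicting the simplex method or online gradient descent is known to be PSPACE-hard (Refs. 10, 11); those results concern finite computations on instances of growing size. The map (1) is very restricted. It is a single nonexpansive gradient step for a convex function, so all its couplings are symmetric. Moreover, at a nondegenerate vertex there are only as many active constraints as degrees of freedom. We borrow from the theory of Hopfield networks the idea of driving a symmetric network by a clock (Ref. 12). There the clock runs down, and its size depends on the length of the computation. Ours has twelve coordinates and runs forever, on a shrinking scale.

We complement the main result with an angle criterion for termination (Theorem 6.1). For nondegenerate linear problems, a version of it characterizes termination from *all* starting points. For warm starts on random linear and semidefinite problems with $m$ equations, it gives the threshold $m/\dim\mathbb X=1-1/\alpha$ (Theorem 6.2). This threshold is largest for the reflection, which agrees with the experimental preference for $\alpha=2$ in Ref. 1.

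Section 2 collects auxiliary facts. Section 3 brings (1) into a normal form, and Section 4 builds a computer in that form. The main theorem follows in Section 5. Section 6 contains the positive results, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Basic Properties of the Iteration

We write $x^+:=P_Kx$ and $x^-:=x-x^+$. By the Moreau decomposition, $-x^-\in K^\oplus$ and $\langle x^+,x^-\rangle=0$. For the orthant, $x^+=\max(x,0)$ and $x^-=\min(x,0)$. Maxima, minima, and inequalities between vectors are taken entrywise.

Let $P$ be the projector onto $\ker A$, and put $v_k:=-x_k^-$. Then (1) becomes

$$x_{k+1}=x_k+\alpha Pv_k.\tag{2}$$

**Fact 2.1.** The sequence $(x_k)$ converges to a point $\bar x\in C$. For every $z\in C$,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha\langle v_k,z\rangle\le\|x_k-z\|^2.\tag{3}$$

**Proof.** For convergence, see Ref. 13 if $\alpha<2$, and Ref. 1, Theorem 3.1, if $\alpha=2$. To obtain (3), expand (2) and use $\langle Pv_k,x_k-z\rangle=-\|v_k\|^2-\langle v_k,z\rangle$. □

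**Lemma 2.1.** Suppose that $x_k\notin K$ and $x_{k+1}\in K$. Then:

(i) $\alpha\|Pv_k\|^2\ge\|v_k\|^2$.

(ii) If $\alpha\le1$, then $\alpha=1$ and $k=0$.

**Proof.** (i) We have $0\le\langle v_k,x_{k+1}\rangle=\alpha\|Pv_k\|^2-\|v_k\|^2$.

(ii) By (i), $\alpha=1$ and $v_k\in\ker A$. If $k\ge1$, then $x_k=P_Lx_{k-1}^+$. Hence $-\|v_k\|^2=\langle v_k,x_k\rangle=\langle v_k,x_{k-1}^+\rangle\ge0$, which is absurd. □

**Definition 2.1.** Let $K=\mathbb R^n_+$, and let $A$ have $m$ linearly independent rows. The problem $(A,b)$ is *nondegenerate* if $b$ is not a linear combination of fewer than $m$ columns of $A$. It is *regular* if, in addition, $C$ is bounded and contains a strictly positive vector.

### 2.2. Rational Factorization and a Universal Recurrence

**Fact 2.2.** Every rational positive semidefinite $p\times p$ matrix equals $D^\top D$ for some rational matrix $D$ with $4p$ rows.

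**Proof.** Symmetric Gaussian elimination writes the matrix as $\sum_{i=1}^p a_iy_iy_i^\top$ with rational $y_i$ and rational $a_i\ge0$. By Lagrange's theorem, each $a_i$ is a sum of four rational squares. □

A vector is *centered* if its entries sum to zero. The next fact is a variant of the simulations in Refs. 8, 9.

**Fact 2.3.** Let $\Omega\subseteq\mathbb N$ be recursively enumerable. There exist a rational $r\times r$ matrix $W$ with $W\mathbf 1=W^\top\mathbf 1=0$, a centered $\chi\in\mathbb Q^r$, and a computable map $\nu\mapsto\ell_0\in\mathbb Q^r$ such that the sequence

$$\ell_{t+1}:=W\ell_t^+$$

has the following properties:

(i) Every $\ell_t$ is centered, $\|\ell_t\|_\infty\le1/2$, and $\langle\chi,\ell_t\rangle\in\{0,1\}$.

(ii) $\langle\chi,\ell_t\rangle=1$ for some $t\ge1$ if and only if $\nu\in\Omega$.

**Proof.** There is a counter machine which, on input $\nu$, reaches its halting instruction if and only if $\nu\in\Omega$, and then stays there (Ref. 14). Code a configuration by a vector consisting of the constant $1$, one indicator bit per instruction, and the number $2^{-j}$ for each counter with content $j$.

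If $c$ is the code of a counter, then the zero test, the increment, and the truncated decrement are

$$(2c-1)^+,\qquad c/2,\qquad 2c-(2c-1)^+.$$

The product of a bit $\beta$ and a number $c\in[0,1]$ is $(\beta+c-1)^+$. Nonnegative numbers are unchanged by $(\cdot)^+$. Hence one step of the machine is a finite composition of maps $\xi\mapsto(W_i\xi)^+$ with rational matrices $W_i$, the last of which we take to be the identity.

Arrange the $W_i$ in a block-cyclic matrix $W_0$. Let $\xi_0$ carry the initial code in its first block and zeros elsewhere, and put $\xi_{t+1}:=W_0\xi_t^+$. This sequence is bounded independently of $\nu$. Its first block runs through the successive configurations and vanishes in between. Let $\iota$ be the unit vector of the halting bit in that block. For a small rational $a>0$, set

$$\ell_t:=a(\xi_t,-\xi_t,0),\qquad\chi:=(\iota,-\iota,0)/(2a),$$

$$W(y,y',y_0):=\big(W_0(y-y_0\mathbf 1),\,-W_0(y-y_0\mathbf 1),\,0\big),$$

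where the last component is a scalar. These data have the stated properties. □

## 3. Normal Form

For a symmetric $d\times d$ matrix $S$, define

$$\Psi(w):=\min(w,Sw).$$

This map is positively homogeneous. It describes the iteration (1) near a nondegenerate vertex, in the following sense.

**Lemma 3.1.** Let $\alpha\in(1,2]$ be rational, let $d\ge2$, and let $S$ be rational and symmetric with spectrum in $(1-\alpha,1)$. Then there is a rational matrix $A=[B\ \ I]$ with the following property. From any $w_0\in\mathbb Q^d$, one can compute a rational $b$ such that $(A,b)$ is regular and the iterates from the standard start satisfy

$$x_k=(u_k,\ b-Bu_k),\qquad b-Bu_k\ge\mathbf 1,\qquad u_k=Sw_k-w_k,$$

where $w_k:=\Psi^k(w_0)$.

**Proof.** Step 1. Choice of $A$. The matrix $G:=(I-S)/\alpha$ has spectrum in $(0,1)$. By Fact 2.2, there is a rational $B_0$ with $2dB_0^\top B_0=G^{-1}-I$. Stack $d$ copies of $B_0$ and $d$ copies of $-B_0$ to obtain $B$, say with $m$ rows. Then $B$ is injective, $B^\top\mathbf 1=0$, and $I+B^\top B=G^{-1}$. We have $L=\{(u,b-Bu):u\in\mathbb R^d\}$, and the first component of $P_L(p,p')$ is

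$$G\big(p+B^\top(b-p')\big).\tag{4}$$

Step 2. Choice of $b$. Put $u_0:=Sw_0-w_0$. By (4), the standard start has first component $u_0$ exactly when $b$ lies in

$$\mathcal B:=\{b:B^\top b=G^{-1}u_0-\mathbf 1\}.$$

This is a nonempty rational affine subspace, invariant under adding multiples of $\mathbf 1$.

It is not contained in the span of any $m-1$ columns of $A$. Indeed, a nonzero vector orthogonal to $\mathcal B$ is orthogonal to $\ker B^\top$. It therefore lies in the range of $B$ and has at least $2d$ nonzero entries. So it is orthogonal to at most $m-d<m-1$ columns of $A$.

Consequently, enumeration finds a rational $b\in\mathcal B$ such that $(A,b)$ is nondegenerate and

$$\min_ib_i>1+\langle u_0,G^{-1}u_0\rangle^{1/2}.$$

The set $C$ is bounded, since both $B_0u$ and $-B_0u$ are bounded above on it. Taking for $u$ a small positive multiple of $\mathbf 1$ gives a strictly positive solution.

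Step 3. The iterates. Write $x_k=(u_k,b-Bu_k)$. Applying (3) with $z=(0,b)$ gives $\|Bu_k\|^2\le\langle u_0,G^{-1}u_0\rangle$, so $b-Bu_k\ge\mathbf 1$. By (4),

$$u_{k+1}=G(u_k-\alpha u_k^-+B^\top Bu_k)=u_k-(I-S)u_k^-.$$

Substituting $u_k=(S-I)w_k$ yields $w_{k+1}=w_k+(Sw_k-w_k)^-=\Psi(w_k)$. □

## 4. Simulation by a Symmetric Matrix

We call the coordinates of $w$ *sites*, and we call $(Sw)_i$ the *target* of site $i$. Under $\Psi$, a site moves to its target if the target is lower, and stays otherwise.

Our states will be sums of a large carrier and a small signal. The carrier decides which sites move, and the signal performs the computation. Twelve iterations carry out one step of the recurrence in Fact 2.3 and shrink the state by a fixed factor.

### 4.1. Construction

Fix $\alpha\in(1,2]$ and the data $r,W,\chi$ of Fact 2.3. We first choose a small rational $\varepsilon>0$, depending only on $r$ and $\alpha$. We then choose a sufficiently small rational $\tau>0$ and put $\lambda:=\tau^4$. The symbol $O(\cdot)$ refers to $\tau\to0$ with $\varepsilon$ fixed, and it is uniform in the signal.

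**Sites.** There are $d=36r+14$ sites:

- four blocks $R_1,\dots,R_4$ of size $r$, which together form the *register*;
- a block $H$ of size $32r$;
- a block $Q$ of size $2$;
- twelve *clock sites* $c_0,\dots,c_{11}$.

**Schedule.** A cycle consists of phases $j=0,\dots,11$. In phase $j$, the site $c_j$ and the following blocks are *scheduled*.

| Phase | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Blocks | none | $R_1,R_2,R_3$ | $R_1$ | $H$ | $R_1,R_2$ | $H$ | $R_3$ | $R_4$ | $H$ | $R_4$ | $R_1,R_2$ | $H,Q$ |

In phase 0, the blocks $R_1,R_2$ are *tied*. A site that is neither scheduled nor tied is *idle*. Let $F:=H\cup Q\cup\{c_{11}\}$ be the set of sites scheduled in the last phase, and let $E$ be its complement.

**Carrier.** For a block $X$ and $0\le j\le12$, let $n_{X,j}$ be the number of phases $j'\ge j$ in which $X$ is scheduled. Put

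$$\mu_{X,j}:=n_{X,j}+\frac{\lambda\,n_{X,0}}{1-\lambda}.$$

For $j\le11$, define

$$\theta_{X,j}:=\begin{cases}\mu_{X,j}-1,&\text{if $X$ is scheduled in phase } j,\\ \mu_{X,j},&\text{if $X$ is tied in phase } j,\\ \mu_{X,j}+1,&\text{if $X$ is idle in phase } j,\end{cases}$$

and put $\theta_{X,12}:=\lambda\theta_{X,0}$. Then $\mu_{X,j+1}=\min(\mu_{X,j},\theta_{X,j})$.

Let $h_i:=\varepsilon^{2i-24}$ for $0\le i\le11$. The carrier $\omega_j\in\mathbb R^d$ has the value $\mu_{X,j}$ on each block $X$. At $c_i$, it has the value $h_i$ if $i\ge j$, and $\lambda h_i$ if $i<j$. Thus

$$\omega_{12}=\lambda\omega_0.$$

**The matrix.** We set $S:=S_1+S_2+S_3$, where all unspecified entries are zero.

The summand $S_1$ performs the computation. Let $\Pi$ be the projector of $\mathbb R^r$ onto the centered vectors, let $\kappa:=\lambda/\varepsilon^3$, and put

$$M:=\varepsilon\begin{bmatrix}3\Pi&0&\Pi&\kappa W\\0&3\Pi&0&\kappa W\\ \Pi&0&3\Pi&\Pi\\ \kappa W^\top&\kappa W^\top&\Pi&3\Pi\end{bmatrix}.$$

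Since $W=\Pi W\Pi$, block diagonal dominance gives $0\preceq M\preceq5\varepsilon I$ for small $\tau$. Apply Fact 2.2 to $M/2$ and stack the factor with its negative. This gives a rational $D$ with $32r$ rows, $D^\top D=M$, and $D^\top\mathbf 1=0$. On the register and $H$, define

$$S_1:=\begin{bmatrix}-M&D^\top\\D&0\end{bmatrix}.$$

This matrix annihilates every vector that is constant on each block. Its range consists of vectors that are centered on each block.

The summand $S_2$ enforces the schedule. Its entry between a site of a block $X$ and the clock site $c_i$ is

$$\frac{\theta_{X,i}-\theta_{X,i+1}}{(1-\lambda)h_i}.\tag{5}$$

Its entry between two distinct clock sites is $\varepsilon$. Its diagonal entry $s_i$ at $c_i$ is determined by

$$(S_2\omega_i)_{c_i}=\lambda h_i.\tag{6}$$

By telescoping, the value of $S_2\omega_j$ on a block $X$ is

$$\frac{(\theta_{X,j}-\lambda\theta_{X,0})+\lambda(\theta_{X,0}-\theta_{X,j})}{1-\lambda}=\theta_{X,j}.\tag{7}$$

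The summand $S_3$ detects halting. Let $q$ equal $(1,-1)$ on $Q$ and zero elsewhere. Regard $\chi$ as a vector supported on $R_1$, and write $\mathbf 1_Y$ for the indicator vector of a set $Y$ of sites. Put

$$g:=\tau^2\chi-\tau\mathbf 1_E+\gamma\mathbf 1_{\{c_{11}\}},\qquad S_3:=qg^\top+gq^\top,$$

where $\gamma$ is determined by $\langle g,\omega_{11}\rangle=0$. Since $\chi$ is centered and $\omega_{11}=O(\lambda)$ on $E$, we have $\gamma=O(\tau\lambda)$.

**Lemma 4.1.** The matrix $S$ is rational and symmetric. For suitable $\varepsilon$ and all small $\tau$:

(i) $|s_i|\le\varepsilon$ for all $i$, and $\|S_1\|_\infty+\|S_2\|_\infty+\|S_3\|_\infty<\min\{1/10,\alpha-1\}$, where $\|\cdot\|_\infty$ is the maximum absolute row sum.

(ii) The principal submatrix $S_{FF}$ is $O(\lambda)$.

(iii) $Sq=2g$.

**Proof.** (i) No block is scheduled more than four times. Hence $0\le\mu_{X,j}\le5$ and $0\le\theta_{X,j}\le6$, and the entries (5) have modulus at most $7\varepsilon^2$. For small $\varepsilon$, it follows that

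$$\text{block values of modulus at most 6 contribute at most 1 in modulus to }(S_2w)_{c_i}.\tag{8}$$

By (6),

$$|s_i|h_i\le\varepsilon\sum_{l>i}h_l+1+O(\lambda)\le(2\varepsilon^3+\varepsilon^2)h_i+O(\lambda),$$

so $|s_i|\le\varepsilon$. The entries of $S_1$ have modulus at most $\sqrt{5\varepsilon}$, and those of $S_3$ are $O(\tau)$. Since $d$ depends only on $r$, the bound follows.

(ii) On $F\times F$, the matrix $S_1$ vanishes and $S_3$ is $O(\tau\lambda)$. For $X\in\{H,Q\}$, both $\theta_{X,11}$ and $\theta_{X,12}$ are $O(\lambda)$. Hence so is the entry (5) for $i=11$. Finally, (6) gives $s_{11}=O(\lambda)$, because $\omega_{11}=O(\lambda)$ on $E$.

(iii) We have $S_1q=S_2q=0$, $\langle g,q\rangle=0$, and $\|q\|^2=2$. □

### 4.2. One Step of the Computation

For $\ell\in\mathbb R^r$, let $\sigma(\ell)$ be the vector that equals $e:=(\ell,\ell,0,0)$ on the register, $De$ on $H$, and zero elsewhere. For $f\in\mathbb R$, put

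$$Z(\ell,f):=\omega_0+\sigma(\ell)+\tau^2fq.$$

**Lemma 4.2.** Let $\ell$ be centered with $\|\ell\|_\infty\le1/2$. Put $\ell':=W\ell^+$ and $w_j:=\Psi^j(Z(\ell,0))$. Then:

(i) In every phase $j\le11$, the vector $w_j-Sw_j$ is at least $1/3$ at scheduled sites and at most $-1/3$ at idle sites.

(ii) $w_{12}=\lambda Z(\ell',\langle\chi,\ell'\rangle)$.

**Proof.** We show by induction that, for $0\le j\le11$,

$$w_j=\omega_j+\sigma_j,$$

where the signal $\sigma_j$ has these properties:

- It vanishes on $Q$ and on the clock, and $\|\sigma_j\|_\infty\le1/2$.
- It is centered on every block, except that $\sigma_1$ equals $\ell^-$ on both $R_1$ and $R_2$.

This is true for $j=0$. Assume it for $j$. Then $\langle q,w_j\rangle=0$, so $S_3w_j=\langle g,w_j\rangle q$. This vector is supported on $Q$ and is $O(\tau)$.

Step 1. The clock. We claim that $(S_2\sigma_j)_{c_j}=0$. For $j\ne1$, this holds because $\sigma_j$ is centered on each block. For $j=1$, the numerators in (5) are

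$$\theta_{R_1,1}-\theta_{R_1,2}=1,\qquad\theta_{R_2,1}-\theta_{R_2,2}=-1,$$

so the two copies of $\ell^-$ cancel. By (6), the site $c_j$ moves from $h_j$ to $\lambda h_j$.

For $i\ne j$, the value at $c_i$ lies in $(0,\varepsilon^2h_j]$. By (8) and Lemma 4.1(i), its target exceeds its value by at least

$$\varepsilon h_j-2\varepsilon^2h_j-1\ge1,$$

since $\varepsilon h_j\ge1/\varepsilon$. So the other clock sites stay.

Step 2. The blocks. By (7), the target on a block $X$ is

$$\theta_{X,j}\mathbf 1+(S_1\sigma_j+S_3w_j)_X.$$

Here $\|S_1\sigma_j\|_\infty\le1/20$. Thus, on $X$, the vector $w_j-Sw_j$ differs from $\mu_{X,j}-\theta_{X,j}$ by at most $11/20+O(\tau)$. This proves (i) for phase $j$.

An idle block keeps its signal. A scheduled block $X\neq Q$ receives the centered signal $(S_1\sigma_j)_X$. In phase 0, the vector $S_1\sigma_0$ vanishes on the register, so each tied block receives the signal $\min(\ell,0)=\ell^-$. Since $Q$ is idle until phase 11, the induction is complete.

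Step 3. The signal. Write $e$ for the signal on the register and $D\tilde e$ for the signal on $H$. Then $S_1\sigma_j$ equals $M(\tilde e-e)$ on the register and $De$ on $H$. Hence the updates are

$$R_i:\quad e_i\leftarrow\big(M(\tilde e-e)\big)_i,\qquad\qquad H:\quad\tilde e\leftarrow e.$$

In particular, a register block that is scheduled immediately after $H$ is erased. Put $p:=\Pi\ell^+$, and let $*$ denote a vector whose value is irrelevant. Starting from $e=\tilde e=(\ell,\ell,0,0)$, we obtain the following.

| After phase | $e$ | $\tilde e-e$ |
|---|---|---|
| 0 | $(\ell^-,\ell^-,0,0)$ | $(\ell^+,\ell^+,0,0)$ |
| 1, 2 | $(*,*,\varepsilon p,0)$ | $*$ |
| 3 | $(*,*,\varepsilon p,0)$ | $0$ |
| 4 | $(0,0,\varepsilon p,0)$ | $*$ |
| 5 | $(0,0,\varepsilon p,0)$ | $0$ |
| 6 | $0$ | $(0,0,\varepsilon p,0)$ |
| 7 | $(0,0,0,\varepsilon^2p)$ | $*$ |
| 8 | $(0,0,0,\varepsilon^2p)$ | $0$ |
| 9 | $0$ | $(0,0,0,\varepsilon^2p)$ |
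| 10 | $(\lambda\ell',\lambda\ell',0,0)$ | $*$ |
| 11 | $(\lambda\ell',\lambda\ell',0,0)$ | $0$ |

In phase 10, we used $\varepsilon^3\kappa Wp=\lambda\ell'$. In phase 11, the block $Q$ receives the signal

$$\langle g,w_{11}\rangle q=\langle g,\sigma_{11}\rangle q=\lambda\tau^2\langle\chi,\ell'\rangle q.$$

Together with $\omega_{12}=\lambda\omega_0$, this proves (ii). □

### 4.3. Stopping

A signal on $Q$ lowers all targets in $E$ by about $2\tau^3$. This is too little to disturb the current cycle, but much more than the scale $\tau^4$ of the next one.

**Lemma 4.3.** Suppose that $\ell$ and $\ell':=W\ell^+$ are centered, with $\|\ell\|_\infty,\|\ell'\|_\infty\le1/2$. Then $\hat w:=\Psi^{12}(Z(\ell,1))$ satisfies

$$\hat w-S\hat w\le-(\lambda/5)\mathbf 1\qquad\text{and}\qquad\hat w_{c_0}\le-\tau^3.$$

**Proof.** Let $w_j$ be as in Lemma 4.2. Put

$$\hat w_j:=\Psi^j(Z(\ell,1)),\qquad\Delta_j:=\hat w_j-w_j,\qquad\eta:=2\tau^3.$$

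We use repeatedly that

$$|\min(a,b)-\min(a',b')|\le\max(|a-a'|,|b-b'|).\tag{9}$$

Step 1. The schedule is unchanged. By (9) and $\|S\|_\infty\le1$, we have $\|\Delta_j\|_\infty\le\tau^2$. By Lemma 4.2(i), scheduled sites still move and idle sites still stay. In particular, for $j\le11$,

$$\Delta_j=\tau^2q+\Delta_j',$$

where $\Delta'_j$ vanishes on $Q$ and $\Delta_0'=0$.

Step 2. The size of the perturbation. By Lemma 4.1(iii),

$$S\Delta_j=-\eta\mathbf 1_E+O(\tau^4)+S\Delta_j'\qquad(j\le11).\tag{10}$$

For small $\tau$, the entries of the middle term have modulus at most $\eta/10$. If $\|\Delta_j'\|_\infty\le2\eta$, then (10) gives $\|S\Delta_j\|_\infty\le1.3\eta$. By (9) and induction, $\|\Delta'_j\|_\infty\le2\eta$ for all $j\le11$. Since $Q$ moves to its target in phase 11, we also obtain $\|\Delta_{12}\|_\infty\le2\eta$.

Step 3. The sites in $E$. Let $i\in E$, and let $j$ be the last phase in which $i$ is scheduled. The site is idle afterwards, so (10) gives

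$$(\Delta_{12})_i=(S\Delta_j)_i\le-0.7\eta.$$

Hence $(\Delta_{12}-S\Delta_{12})_i\le-0.5\eta$. Since $w_{12}=O(\tau^4)$, both assertions about sites in $E$ follow.

Step 4. The sites in $F$. In phase 11, exactly these sites move. Therefore

$$(w_{12}-Sw_{12})_F=\big(S(w_{11}-w_{12})\big)_F=S_{FF}(w_{11}-w_{12})_F,$$

and the same identity holds for $(\hat w_j)$. By Lemma 4.1(ii),

$$(\hat w-S\hat w)_F=(w_{12}-Sw_{12})_F+O(\lambda\tau^2).$$

Now $w_{12}=\lambda Z(\ell',0)+O(\lambda\tau^2)$, and all sites of $F$ are idle in phase 0. By Lemma 4.2(i), applied to $\ell'$, every entry of $(\hat w-S\hat w)_F$ is at most $-\lambda/3+O(\lambda\tau^2)$. This is less than $-\lambda/5$. □

## 5. Undecidability

The *rate* of $(x_k)$ is the number $\limsup_k\|x_k-\bar x\|^{1/k}$.

**Theorem 5.1.** Let $\alpha\in(1,2]$ be rational, and let $\Omega\subseteq\mathbb N$ be recursively enumerable. Consider (1) with the nonnegative orthant and the standard start.

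(i) There exist a rational matrix $A$ and a computable sequence $(b_\nu)$ of rational vectors such that every problem $(A,b_\nu)$ is regular and the following holds. If $\nu\in\Omega$, the method terminates at a strictly positive solution. If $\nu\notin\Omega$, no iterate is feasible, and the limit is a vertex of $C$.

(ii) For every rational $\rho\in(1/2,1)$, there exist a rational matrix $A'$ and a computable sequence $(b'_\nu)$ of rational vectors such that every problem $(A',b_\nu')$ is regular and the following holds. The rate equals $\rho$ if $\nu\in\Omega$, and it is at most $1-\rho$ if $\nu\notin\Omega$.

**Proof.** (i) Take the data of Fact 2.3 and the matrix $S$ of Section 4. Since $S$ is symmetric, Lemma 4.1(i) places its spectrum in $(1-\alpha,1)$. Apply Lemma 3.1 with $w_0:=Z(\ell_0,0)$.

Suppose that $\nu\notin\Omega$. By Lemma 4.2 and homogeneity,

$$w_{12t}=\lambda^tZ(\ell_t,0)\qquad\text{for all }t.$$

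In every iteration a clock site moves, so $u_k=Sw_k-w_k$ has a negative entry. Moreover, $w_k\to0$ with rate $\lambda^{1/12}$. Hence $(x_k)$ converges with this rate to the vertex $(0,b_\nu)$.

Suppose that $\nu\in\Omega$, and let $t\ge1$ be minimal with $\langle\chi,\ell_t\rangle=1$. Then $w_{12t}=\lambda^tZ(\ell_t,1)$. Lemma 4.3 gives $u_{12t+12}>0$, so $x_{12t+12}$ is a strictly positive solution.

(ii) Choose $\tau$ so small that also $\lambda^{1/12}\le1-\rho$. Add one site, whose value we denote by $y$. Give it the diagonal entry $\rho$, and couple it symmetrically to $c_0$ alone, with a small rational weight $\beta>0$. For small $\beta$, the spectrum remains in $(1-\alpha,1)$. Apply Lemma 3.1 with the previous $w_0$ and with $y=0$.

As long as $w_{c_0}$ is positive, $y$ remains zero and has no influence. This settles the case $\nu\notin\Omega$.

If $\nu\in\Omega$, divide the state at time $12t$ by $\lambda^t$. During the next twelve iterations, the new site perturbs the orbit by at most a constant times $\beta$, with a constant independent of $\nu$. By Lemma 4.3, for small $\beta$ the old sites then satisfy

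$$w-Sw\le-(\lambda/6)\mathbf 1,\qquad w_{c_0}=-a<0,$$

where $a$ is bounded independently of $\nu$. Put $\bar y:=-\beta a/(1-\rho)$. Since $w_{c_0}$ is nonincreasing, it has never been below $-a$. Induction therefore gives $\bar y<y\le0$.

For such $y$, the new site changes the target of $c_0$ by at most $\beta^2a/(1-\rho)$. For small $\beta$, no old site ever moves again. From now on, $y-\bar y$ is multiplied by $\rho$ in each iteration. By Lemma 3.1, $x_k$ is an injective affine image of the state, so its rate is $\rho$. □

**Corollary 5.1.** Fix a rational $\alpha\in(0,2]$. Consider regular problems with rational data and the standard start. Then termination of (1) is decidable if and only if $\alpha\le1$. If $\alpha>1$, each of the following statements holds already for one fixed matrix:

(i) It is undecidable whether the method terminates, and whether its limit is strictly positive.

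(ii) No computable function of $b$ bounds the number of iterations of the terminating runs.

(iii) For a given $\delta<1/2$, no algorithm computes the rate with error at most $\delta$.

**Proof.** For $\alpha\le1$, Lemma 2.1(ii) shows that it suffices to inspect $x_1$. For $\alpha>1$, apply Theorem 5.1 to an undecidable set $\Omega$. This gives (i). A computable bound would decide termination, which gives (ii). For (iii), take $\rho>1/2+\delta$. □

**Remark 5.1.**

(i) Theorem 5.1 carries over to strictly feasible semidefinite problems started from the identity matrix. Use the rows of $A$ as the diagonals of the constraint matrices. All iterates are then diagonal, with diagonals $x_k$.

(ii) If $\nu\notin\Omega$, the constraints in $R_1$ that are violated at time $12t$ are those with $(\ell_t)_i>0$. The violated clock constraint changes in every iteration. So strict feasibility and nondegeneracy do not make the set of violated constraints settle.

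## 6. Positive Results

### 6.1. Angle Criterion

For $p\in K$, let

$$\mathcal N(p):=\{v\in K^\oplus:\langle v,p\rangle=0\}$$

be the cone of inward normals at $p$. For $\alpha=2$, the next hypothesis says that every normal at the limit makes an angle of less than $45^\circ$ with $L$. The use of tail sums in a pointed cone follows Refs. 4, 5. Obtuseness supplies the last inequality of the proof.

**Theorem 6.1.** Let $K$ be any obtuse cone, and let $\bar x$ be the limit of (1). If

$$\alpha\|Pv\|^2>\|v\|^2\qquad\text{for all }v\in\mathcal N(\bar x)\setminus\{0\},$$

then the method terminates.

**Proof.** Step 1. The sequence $(v_k)$ is summable. An obtuse cone has nonempty interior (Ref. 1, Remark 2.1). If $L$ missed this interior, separation would give a nonzero $v\in\mathcal N(\bar x)$ with $Pv=0$. Hence there is a point $z\in L\cap\operatorname{int}K$, and for some $a>0$ we have $\langle v,z\rangle\ge a\|v\|$ on $K^\oplus$. By (3), $\sum_k\|v_k\|<\infty$.

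Put $y_k:=\sum_{j\ge k}v_j\in K^\oplus$. By (2),

$$x_k^+=\bar x-\alpha Py_k+v_k.\tag{11}$$

Step 2. A limiting normal. Suppose that the method does not terminate. Then

$$t_k:=\langle y_k,z\rangle\ge a\sum_{j\ge k}\|v_j\|>0.$$

Along a subsequence, $y_k/t_k\to y$ and $v_k/t_k\to v$. Here $\langle y,z\rangle=1$, and both $y$ and $y-v$ lie in $K^\oplus$. Moreover,

$$0\le\langle v_j,\bar x\rangle=\langle v_j,\bar x-x_j^+\rangle\le\|v_j\|\,\|\bar x-x_j\|.$$

Thus $\langle y_k,\bar x\rangle/t_k\to0$, and $y\in\mathcal N(\bar x)\setminus\{0\}$.

Step 3. The contradiction. Take the inner product of (11) with $y$, divide by $t_k$, and pass to the limit. Since $\langle y,x_k^+\rangle\ge0$ and $y-v\in K^\oplus\subseteq K$, we obtain

$$\alpha\|Py\|^2\le\langle y,v\rangle=\|y\|^2-\langle y,y-v\rangle\le\|y\|^2.$$

This contradicts the hypothesis. □

**Proposition 6.1.** Let $K=\mathbb R^n_+$, and let $(A,b)$ be nondegenerate. Then (1) terminates for every $x_0\in L$ if and only if

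$$\alpha\|Pv\|^2\ge\|v\|^2\qquad\text{for all }z\in C\text{ and }v\in\mathcal N(z).\tag{12}$$

**Proof.** ($\Leftarrow$) Step 1 of the preceding proof applies. For large $k$, the vector $y_k$ is supported on the zero set of $\bar x$, so it lies in $\mathcal N(\bar x)$. Taking the inner product of (11) with $y_k$ gives

$$\alpha\|Py_k\|^2\le\|y_k\|^2-\langle y_k,y_{k+1}\rangle\le\|y_k\|^2-\|y_{k+1}\|^2.$$

By (12), $y_{k+1}=0$.

($\Rightarrow$) Suppose that (12) fails at $z$. Let $v$ minimize $\|Pv\|^2$ over the unit vectors of $\mathcal N(z)$, with value $\gamma<1/\alpha$ and support $J$. Then $(Pv)_J=\gamma v_J$.

By nondegeneracy, the columns of $A$ in the support of $z$ span the range of $A$. So the entries of a vector in $\ker A$ can be prescribed freely on the zero set of $z$. It follows that $\gamma>0$ and that some $z'\in C$ has zero set exactly $J$. For small $t>0$, the sequence

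$$x_k:=z'-t(1-\alpha\gamma)^kPv$$

satisfies (2) and is never feasible. □

For rational data, condition (12) is decidable by quantifier elimination. Thus, on regular problems, one can decide whether all starting points lead to termination, although one cannot decide whether the standard one does.

### 6.2. Random Constraints

Let $K=\mathbb R^n_+$ or $K=\mathbb S^n_+$, and put $N:=\dim\mathbb X$. In the first case, the *eigenvalues* of a vector are its entries, and its *rank* is the number of its nonzero entries. Suppose that $\ker A$ is uniformly distributed among the subspaces of codimension $m$, where $0<m<N$. This is the case for $m$ independent standard Gaussian constraints.

The following restricted isometry estimate is standard; compare Ref. 15.

**Fact 6.1.** For every $\eta\in(0,1)$, there is $\delta>0$ with the following property. If $1\le s\le\delta n$, then with probability at least $1-4e^{-N\eta^2/8}$,

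$$\big|\,\|Pv\|^2-(1-m/N)\,\big|<\eta\quad\text{for all unit vectors $v$ of rank at most }s.\tag{13}$$

**Proof.** Put $T:=P-(1-m/N)I$. For a fixed unit vector $v$, the variable $\|Pv\|^2$ has the beta distribution with parameters $(N-m)/2$ and $m/2$. It is therefore sub-Gaussian with variance proxy $1/(2N+4)$ (Ref. 16). Hence $|\langle v,Tv\rangle|>\eta/2$ has probability at most $2e^{-N\eta^2/4}$.

The set $\Sigma$ of unit vectors of rank at most $s$ contains a $1/8$-net $\mathcal M$. Its size can be taken to be at most $\binom ns17^s$ in $\mathbb R^n$, and at most $144^{(2n+1)s}$ in $\mathbb S^n$ (Ref. 15, Lemma 3.1). For small $\delta$, we thus have $|\mathcal M|^2\le e^{N\eta^2/8}$. By polarization and a union bound, with the stated probability,

$$|\langle u,Tv\rangle|\le\eta/2\qquad\text{for all }u,v\in\mathcal M.$$

Let $\zeta$ be the supremum of $|\langle u,Tv\rangle|$ over $\Sigma\times\Sigma$. A difference of two elements of $\Sigma$ is a sum of two orthogonal vectors of rank at most $s$. Therefore $\zeta\le\eta/2+2(\sqrt2/8)\zeta$, which gives $\zeta<\eta$. □

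**Definition 6.1.** A point $x_0\in L$ is an *$s$-warm start* if there is $z\in C$ such that $\|x_0-z\|^2$ is less than the sum of the squares of the $s$ smallest eigenvalues of $z$.

For example, suppose that $z=\mathbf 1$, or the identity matrix, is a solution. Then every point of $L$ at distance less than $\sqrt s$ from $z$ is $s$-warm. For $s\approx\delta n$, this radius is a fixed fraction of $\|z\|$, whereas the largest ball around $z$ contained in $K$ has radius 1.

**Theorem 6.2.** Let $\eta,\delta,s$ be as in Fact 6.1. With probability at least $1-4e^{-N\eta^2/8}$, the following statements hold simultaneously for all $\alpha\in(0,2]$, all $b$, and all $s$-warm starts $x_0\notin K$:

(i) If $m/N\le1-1/\alpha-\eta$, the method terminates.

(ii) If $m/N\ge1-1/\alpha+\eta$, the method does not terminate.

**Proof.** Assume (13), and let $z$ be as in Definition 6.1. By the Hoffman–Wielandt inequality, a point $p\in K$ with $\|p-z\|\le\|x_0-z\|$ has fewer than $s$ zero eigenvalues. So all elements of $\mathcal N(p)$ have rank less than $s$. By (3) and the nonexpansiveness of $P_K$, this applies to $p=\bar x$ and to every $p=x_k^+$.

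(i) By (13), $\|Pv\|^2>1/\alpha$ for all unit vectors $v\in\mathcal N(\bar x)$. Apply Theorem 6.1.

(ii) We have $v_k\in\mathcal N(x_k^+)$. By (13), $\alpha\|Pv_k\|^2<\|v_k\|^2$ whenever $v_k\ne0$. By Lemma 2.1(i), an infeasible iterate is never followed by a feasible one. □

## 7. Conclusions

For an affine subspace and the orthant, alternating projections terminate within one iteration or not at all. Once the projection onto the orthant is overrelaxed, and in particular when it becomes the reflection, the iteration can carry out any computation while approaching a nondegenerate vertex. No algorithmically checkable condition can therefore characterize its termination from the standard start, and no algorithm can determine its rate. The angle criterion still decides termination for warm starts on random problems, where the threshold for the reflection is $m=N/2$.

The undecidability results concern exact arithmetic and specially constructed data. We do not know whether they persist on open sets of right-hand sides. Theorem 6.2 gives no bound on the number of iterations, and it leaves open the threshold for distant starting points.

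## References

1. Bauschke, H. H., and Kruk, S. G., *Reflection-Projection Method for Convex Feasibility Problems with an Obtuse Cone*, Journal of Optimization Theory and Applications, Vol. 120, pp. 503–531, 2004.
2. Motzkin, T. S., and Schoenberg, I. J., *The Relaxation Method for Linear Inequalities*, Canadian Journal of Mathematics, Vol. 6, pp. 393–404, 1954.
3. Goffin, J. L., *The Relaxation Method for Solving Systems of Linear Inequalities*, Mathematics of Operations Research, Vol. 5, pp. 388–414, 1980.
4. Spingarn, J. E., *A Primal-Dual Projection Method for Solving Systems of Linear Inequalities*, Linear Algebra and Its Applications, Vol. 65, pp. 45–62, 1985.
5. Bauschke, H. H., Dao, M. N., Noll, D., and Phan, H. M., *On Slater's Condition and Finite Convergence of the Douglas–Rachford Algorithm*, arXiv:1504.06969, 2015.
6. Dao, M. N., and Phan, H. M., *Linear Convergence of Projection Algorithms*, arXiv:1609.00341, 2016.
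7. Fält, M., and Giselsson, P., *Generalized Alternating Projections on Manifolds and Convex Sets*, arXiv:2101.07286, 2021.
8. Koiran, P., Cosnard, M., and Garzon, M., *Computability with Low-Dimensional Dynamical Systems*, Theoretical Computer Science, Vol. 132, pp. 113–128, 1994.
9. Siegelmann, H. T., and Sontag, E. D., *On the Computational Power of Neural Nets*, Journal of Computer and System Sciences, Vol. 50, pp. 132–150, 1995.
10. Fearnley, J., and Savani, R., *The Complexity of the Simplex Method*, Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 201–208, 2015.
11. Chatziafratis, V., Roughgarden, T., and Wang, J. R., *On the Computational Power of Online Gradient Descent*, arXiv:1807.01280, 2018.
12. Šíma, J., and Orponen, P., *Continuous-Time Symmetric Hopfield Nets Are Computationally Universal*, Neural Computation, Vol. 15, pp. 693–733, 2003.
13. Bauschke, H. H., and Borwein, J. M., *On Projection Algorithms for Solving Convex Feasibility Problems*, SIAM Review, Vol. 38, pp. 367–426, 1996.
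14. Minsky, M. L., *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, New Jersey, 1967.
15. Candès, E. J., and Plan, Y., *Tight Oracle Inequalities for Low-Rank Matrix Recovery from a Minimal Number of Noisy Random Measurements*, IEEE Transactions on Information Theory, Vol. 57, pp. 2342–2359, 2011.
16. Marchal, O., and Arbel, J., *On the Sub-Gaussianity of the Beta and Dirichlet Distributions*, Electronic Communications in Probability, Vol. 22, Paper 54, 2017.
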